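\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\DeclareMathOperator{\trace}{trace}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}

\title{Remote estimation over shared networks against a reactive jammer that can outspend each sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reactive jammer with at least as much energy as a sensor can destroy all of that sensor's packets. The receiver is left with the pattern of idle slots and collisions, which the jammer can corrupt by faking collisions. We determine the limits of estimation over this signaling channel. In a frame of $T$ slots, each sensor may transmit $pT$ times and the jammer may block $\lambda T$ slots, where $0<p\le\lambda<1$. The sensors learn whether each slot was idle, successful or a collision, a packet can hold a whole observation, and the policies use no shared secret. For one sensor with a Gaussian observation of fixed dimension $m$, we prove that the minimax mean squared error is $2^{-2TC/m+o(T)}$, and we obtain $C=C(p,\lambda)$ in closed form. It is positive exactly when $\lambda<2p$, so the jammer needs twice the sensor's energy to keep the error from vanishing. The same exponent holds for $n$ sensors with independent observations on a channel that supports $\kappa$ simultaneous packets, provided that $n/\kappa+\log n=o(T)$ and the jammer can tell which sensors transmit. Against the same jammer, with budgets that renew every frame, we give a necessary and sufficient condition for tracking independent unstable Gauss--Markov processes with bounded error. It involves only the most unstable process and does not depend on the number of sensors.
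\end{abstract}

\section{Introduction}

Sensors in low-power wireless networks report to a base station over a shared medium, and their batteries allow them to transmit in only a fraction of the available time slots. Such networks are especially exposed to \textit{reactive} denial-of-service (DoS) attacks. A reactive jammer listens to the channel and interferes when it detects a packet. If its energy budget matches that of a sensor, it can ensure that no packet from that sensor is ever received.

Zhang and Vasconcelos \cite{ZV} observed that some information survives this attack. The receiver can tell a collision from an idle slot, so the decision to transmit forms a virtual binary signaling channel, which the system designer can use to guarantee a minimum level of performance. They also found numerically that the jammer answers by blocking slots that it knows to be idle. We call these \textit{fake collisions}. Their game lasts a single slot, and for the reactive jammer they computed approximate first-order equilibria. This raises a basic question: how much performance can the signaling channel guarantee, and how much energy does the jammer need to shut it down?

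We answer this question for the channel of \cite{ZV} used over a frame of $T$ slots. We replace the prices per transmission and per attack by hard budgets: each sensor may transmit $e$ times, and the jammer may block $b\ge e$ slots. The sensors receive the usual idle/success/collision feedback. A coordinator designs the transmission and estimation policies, which are known to the jammer.

The game-theoretic study of estimation under jamming goes back to Ba\c{s}ar \cite{Basar}. Energy-limited attacks on state estimation were studied by Li et al.\ in \cite{Li}, and limits on the tolerable duration of DoS were obtained by De Persis and Tesi in \cite{DPT}. In the last two works a jammed packet is treated as lost. Gupta et al.\ \cite{Gupta} considered a dynamic game in which a blocked channel is distinguished from an idle one, with a fixed receiver. Vasconcelos and Martins \cite{VM} used this distinction for estimation without a jammer. Communication through the timing of jammed packets was proposed by Xu et al.\ in \cite{Xu} and developed by D'Oro et al.\ in \cite{DOro} and by Di Pietro and Oligeri in \cite{DiPietro}. Gilbert et al.\ \cite{Gilbert} bounded the delay that a jammer with a finite budget can cause, and King et al.\ \cite{King} compared the energy spent by the two sides.

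A second line of work concerns feedback coding against an adversary. Shannon \cite{Shannon} found the zero-error feedback capacity of memoryless channels, and Matveev and Savkin \cite{MS} connected zero-error capacity to state estimation. For a binary channel with a fixed fraction of adversarial errors, the feedback capacity was found by Berlekamp \cite{Berlekamp} and Zigangirov \cite{Zigangirov}. Without feedback, Zhang et al.\ \cite{ZJLS} gave a variational formula for a large class of causal adversaries with cost constraints.

The closest coding result is that of Deppe et al.\ \cite{DLMP}, who gave upper and lower bounds, which do not match, for the Z-channel with feedback. Fake collisions are one-sided errors of that kind. In our problem, however, the sender has a budget too, and the jammer pays for real and fake collisions from a single budget. These two features determine the answer. We borrow three ideas. The partitioning step in Lemma~\ref{lem:partition} is taken from \cite{DLMP} and goes back to \cite{Shannon,Ahlswede}. Our parity code is a relative of the rubber method \cite{ADL,DLM}. Our two-stage attack follows the pattern of Berlekamp's translation bound \cite{Berlekamp} and of the babble-and-push attack of Dey et al.\ \cite{DJLS}.

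Let $h$ be the binary entropy function. All logarithms are to base $2$. For $0<p\le\lambda\le1$ define
\begin{equation}\label{eq:G}
G(p,\lambda)\eqdef h(p)-\lambda\, h(p/\lambda),
\end{equation}
and for $0<p\le\lambda<1$ define
\begin{equation}\label{eq:C}
C(p,\lambda)\eqdef
\begin{cases}
G(p,\lambda) & \text{if } \lambda\le \frac{p}{1-p},\\[3pt]
(1-\lambda)\,h\big(\frac{2p-\lambda}{1-\lambda}\big) & \text{if } \frac{p}{1-p}<\lambda<2p,\\[3pt]
0 & \text{if } \lambda\ge 2p.
\end{cases}
\end{equation}
For the model of Section~\ref{sec:model}, we make three contributions.
\begin{enumerate}
\item For a point-to-point channel with $e=\lfloor pT\rfloor$, $b=\lfloor\lambda T\rfloor$ and a Gaussian source of fixed dimension $m$, the minimax mean squared error has exponent exactly $2C(p,\lambda)/m$ (Theorem~\ref{thm:p2p}). The upper and lower values of the game have the same exponent if $\lambda\le p/(1-p)$. If $\lambda>p/(1-p)$ and $m$ exceeds an explicit bound, there is no saddle point for large $T$ (Theorem~\ref{thm:saddle}).
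\item For $n$ sensors with independent observations on a channel that supports $\kappa$ simultaneous packets, the exponent is unchanged as long as $n/\kappa+\log n=o(T)$ (Theorem~\ref{thm:network}). Every sensor is guaranteed the exponent that it would have with the channel to itself.
\item For independent Gauss--Markov processes, at least one of them unstable, and budgets $1\le e\le b<T$ that renew every frame, bounded mean squared error is achievable if and only if $b<2e$ and $2^{T\Lambda}<\binom Te/\binom be$ (Theorem~\ref{thm:tracking}). Here $\Lambda$ is the largest instability rate of a single process.
\end{enumerate}
For $n\ge2$, the impossibility statements assume that the jammer can tell which sensors transmit. The achievability statements hold against any jammer that respects the budget, including one that knows the observations.

\section{System Model}\label{sec:model}

There are $n$ sensors and a frame of $T$ slots. Sensor $i$ observes $X_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$, where $\Sigma$ is positive definite. It also holds a private random variable $R_i$. The pairs $\xi_i\eqdef(X_i,R_i)$ are independent across sensors. For any sequence we write $a^t=(a_1,\dots,a_t)$.

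\subsection{Transmitters}

\begin{definition}[Transmission policy]
A transmission policy $\gamma_i$ is a sequence of measurable maps
\begin{equation}
U_{i,t}=\gamma_{i,t}(\xi_i,F^{t-1})\in\{0,1\},\qquad t=1,\dots,T,
\end{equation}
such that $\sum_tU_{i,t}\le e$ for every $\xi_i$ and every feedback sequence $F^{T-1}$.
\end{definition}

When $U_{i,t}=1$, the sensor sends a packet with its index and any data that it holds. As in \cite{ZV}, one packet can hold the vector $X_i$.

\subsection{Reactive jamming}

The jammer has a private random variable $R_0$, independent of everything else. Its policy $\varphi$ chooses $J_t\in\{0,1\}$ as a function of $R_0$ and of the decisions $U_{i,s}$ with $i\le n$ and $s\le t$, subject to $\sum_tJ_t\le b$ on every sample path. It does not see the data in the packets. For $n=1$ this is the information available to the reactive jammer of \cite{ZV}. For $n\ge2$ our jammer also sees who transmits, as it would if addresses were sent in the clear.

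\subsection{Channel output}

The channel supports $\kappa$ simultaneous packets, where $1\le\kappa\le n$. With $P_t=\sum_iU_{i,t}$, its output is
\begin{equation}
Y_t=\begin{cases}
\varnothing & \text{if } J_t=0 \text{ and } P_t=0,\\
\text{the transmitted packets} & \text{if } J_t=0 \text{ and } 1\le P_t\le\kappa,\\
\mathfrak C & \text{otherwise.}
\end{cases}
\end{equation}
The feedback $F_t\in\{\text{idle},\text{success},\text{collision}\}$ tells all sensors which case occurred. The jammer can compute $F_t$ from what it sees.

\subsection{Receiver}

The receiver forms the estimates $\hat X_i=\eta_i(Y^T)$. The coordinator minimizes, and the jammer maximizes,
\begin{equation}
\cJ\big((\gamma,\eta),\varphi\big)\eqdef\frac1n\sum_{i=1}^n\E\|X_i-\hat X_i\|^2 .
\end{equation}

\begin{definition}[Upper and lower values]
\begin{equation}
\overline{\cJ}_T\eqdef\inf_{\gamma,\eta}\sup_\varphi\cJ,\qquad
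\underline{\cJ}_T\eqdef\sup_\varphi\inf_{\gamma,\eta}\cJ .
\end{equation}
\end{definition}

The upper value is the error that the coordinator can guarantee. We always have $\underline{\cJ}_T\le\overline{\cJ}_T$, and a saddle point can exist only if equality holds.

\section{Point-to-point channels}

In this section $n=\kappa=1$, and we drop the sensor index. For integers $0\le e\le b\le T$ let
\begin{equation}\label{eq:K}
K(T,e,b)\eqdef\binom Te\Big/\binom be=\binom Tb\Big/\binom{T-e}{b-e}.
\end{equation}
The standard bounds $2^{ah(c/a)}/(a+1)\le\binom ac\le2^{ah(c/a)}$ give, for $e\ge1$,
\begin{equation}\label{eq:KG}
\big|\log K(T,e,b)-T\,G(e/T,b/T)\big|\le\log(T+1).
\end{equation}
We will use the following description of $C$. The variable $x$ stands for a reserve of $2xT$ blockings that the jammer keeps for the end of the frame.

\begin{lemma}\label{lem:var}
Let $0<p\le\lambda<\min\{1,2p\}$, and for $0\le x\le\lambda-p$ let
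\begin{equation}
g(x)\eqdef(1-2x)\,G\Big(\frac{p-x}{1-2x},\frac{\lambda-2x}{1-2x}\Big).
\end{equation}
Then $C(p,\lambda)=\min_xg(x)$. If $\lambda>p/(1-p)$, then $C(p,\lambda)<G(p,\lambda)$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:var}.
\end{IEEEproof}

\subsection{Transmission policies}

Let $N(T,e,b)$ be the supremum of the numbers $M$ for which a deterministic policy conveys any one of $M$ messages without error, against every jamming sequence with at most $b$ ones. This quantity is nondecreasing in $T$ and in $e$. If $e>b$ and $T>b$, then $N=\infty$, because the sensor can repeat its packet $b+1$ times.

In the codes below, every packet contains the message, and the sensor stops after a success. It therefore suffices to consider sample paths on which every packet is blocked.

\begin{proposition}[Parity code]\label{prop:parity}
If $0\le b<T$ and $b\le2e$, then
\begin{equation}
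N(T,e,b)\ge\sum_{j=0}^{2e-b}\binom{T-b}{j}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The messages are the words $v\in\{0,1\}^{T-b}$ with at most $2e-b$ ones. Suppose that $j<T-b$ idle outputs have occurred so far, and let $c$ be the number of collisions since the last of them (since the start of the frame if $j=0$). The sensor transmits if and only if
\begin{equation}
c\not\equiv v_{j+1}\pmod 2 .
\end{equation}
After $T-b$ idle outputs it stays silent.

An idle output can occur only when the sensor is silent. Hence the run of collisions that precedes the $j$-th idle output has parity $v_j$. At least $T-b$ slots are not blocked, so the receiver recovers all of $v$.

It remains to check the budget. After one of the sensor's own packets is blocked, the parity is correct. The rule therefore calls for a transmission only at the start of a run with $v_{j+1}=1$, or immediately after a fake collision. Suppose that it calls for an $(e+1)$-th transmission after $f$ fake collisions. Then $e+1\le(2e-b)+f$. The first $e$ packets were blocked, so $e+f\le b$. Together these give $e+1\le e$, a contradiction.
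\end{IEEEproof}

The parity code spends one transmission on each fake collision. When the jammer can afford only a few fake collisions, it is better to begin with the following step.

\begin{lemma}[Partitioning, cf.\ \cite{DLMP}]\label{lem:partition}
Suppose that both ends know a list of $M$ candidates that contains the message. There is a block of $\ell$ slots with exactly $w$ transmissions such that, if all packets are blocked and $j$ collisions occur, both ends obtain a list of size at most $\big\lceil M/\binom\ell w\big\rceil\binom jw$ that contains the message.
\end{lemma}

\begin{IEEEproof}
Distribute the candidates as evenly as possible among the $w$-subsets of the $\ell$ slots. The sensor transmits in the subset of its message. Both ends keep the candidates whose subsets lie within the $j$ collisions.
\end{IEEEproof}

Partitioning alone does not suffice, because the jammer can save its energy and use it to confuse the last two candidates. We therefore switch to the parity code as soon as the jammer's savings reach a critical level.

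\begin{proposition}[Achievable rate]\label{prop:ach}
Let $0<p\le\lambda<1$. Along any sequence of triples with $T\to\infty$, $e/T\to p$ and $b/T\to\lambda$,
\begin{equation}
\liminf\frac1T\log N(T,e,b)\ge C(p,\lambda).
\end{equation}
\end{proposition}

\begin{IEEEproof}
For $q<1/2$, \eqref{eq:G} gives
\begin{equation}\label{eq:junction}
G\Big(q,\frac q{1-q}\Big)=\Big(1-\frac q{1-q}\Big)h(q),
\end{equation}
so the first two branches of \eqref{eq:C} agree at $\lambda=p/(1-p)$. For $p/(1-p)\le\lambda<2p$ the claim follows from Proposition~\ref{prop:parity}, and for $\lambda\ge2p$ it is trivial. Assume that $\lambda<p/(1-p)$, and fix $0<R<G(p,\lambda)$.

\textbf{Parameters} -- By continuity, there are a rational $q\in(0,p)$ and a number $\lambda_1$ such that
\begin{equation}
\lambda<\lambda_1<\lambda_2\eqdef\min\Big\{1,\frac q{1-q}\Big\},\qquad 2\varepsilon\eqdef G(q,\lambda_1)-R>0 .
\end{equation}
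Fix $\ell$ such that $w=q\ell$ is an integer and $\log(2\ell+2)\le\varepsilon\ell$, and let $B=\binom\ell w$. The function $y\mapsto G(q,y)$ has derivative $\log(1-q/y)$, so it is convex and decreasing. Its tangent at $\lambda_1$ gives constants $a_0$ and $a_1>0$ with
\begin{equation}\label{eq:tangent}
G(q,y)\ge a_0-a_1y\quad\text{for } q\le y\le1,
\end{equation}
with equality at $y=\lambda_1$.

\textbf{The code} -- Start with $\lfloor2^{RT}\rfloor$ messages. At the start of each block, let $T'$, $e'$ and $b'$ be the remaining time and budgets, let $M$ be the size of the list, and put
\begin{equation}
\Delta\eqdef\lambda_2T'-b'.
\end{equation}
Both ends know these numbers. While $M\ge B$ and $\Delta>B+\ell$, run a block of Lemma~\ref{lem:partition}. Then send the position of the message in the list with the parity code for $(T',e',b')$.

For large $T$ we have $e\ge qT$, $b\le\lambda_1T$ and, initially, $\Delta>B+\ell$. Thus $e'\ge qT'$ throughout. A block is started only when $T'\ge\Delta>\ell$, so it is feasible. Each block lowers $\Delta$ by at most $\ell$, so $\Delta>B$ at the switch.

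\textbf{Size of the list} -- Since $M\ge B$, a block with $j$ collisions multiplies $M$ by at most $2/K(\ell,w,j)$. By \eqref{eq:KG} and \eqref{eq:tangent}, it lowers $\log M$ by at least $a_0\ell-a_1j-\varepsilon\ell$. Initially $\log M\le RT\le a_0T-a_1b-2\varepsilon T$. Summing over the blocks and applying \eqref{eq:tangent} at $y=\lambda_2$, we obtain at the switch
\begin{equation}\label{eq:inv}
\log M\le a_0T'-a_1b'-\varepsilon T\le T'G(q,\lambda_2)+a_1\Delta-\varepsilon T .
\end{equation}

\textbf{Size of the parity code} -- At the switch,
\begin{equation}\label{eq:left}
T'-b'=(1-\lambda_2)T'+\Delta,\qquad 2e'-b'\ge(2q-\lambda_2)T'+\Delta .
\end{equation}
Both coefficients of $T'$ are nonnegative, so both quantities exceed $B$. The parity code then has more than $B$ words, which settles the case $M<B$.

Otherwise $\Delta\le B+\ell$. If $\lambda_2=1$, then $G(q,\lambda_2)=0$ and the right side of \eqref{eq:inv} is negative for large $T$, which is impossible. If $\lambda_2<1$, then $2q-\lambda_2=q(1-\lambda_2)$, so \eqref{eq:left} gives $2e'-b'\ge q(T'-b')$. By Proposition~\ref{prop:parity} and \eqref{eq:junction}, the parity code carries at least
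\begin{equation}
(T'-b')h(q)-O(\log T)\ge T'G(q,\lambda_2)-O(\log T)
\end{equation}
bits. For large $T$ this exceeds the right side of \eqref{eq:inv}.
\end{IEEEproof}

\subsection{Jamming policies}

We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information. The attacks below block every packet, so $Y^t$ and $F^t$ are functions of $J^t$. Since the Gaussian law maximizes entropy for a given second moment, every random variable $Z$ satisfies
\begin{equation}\label{eq:slb}
\E\big\|X-\E[X\mid Z]\big\|^2\ge m(\det\Sigma)^{1/m}\,2^{-2\mathsf I(X;Z)/m}.
\end{equation}

\begin{definition}[Uniform attack]
Given $0\le e\le b\le T$, the jammer draws $\Pi$ uniformly from the binary strings of length $T-e$ with $b-e$ ones. It blocks every packet. In the $j$-th slot in which the sensor is silent, it plays $\Pi_j$ if $j\le T-e$, and it blocks if $j>T-e$.
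\end{definition}

\begin{lemma}\label{lem:uniform}
For any law of $\xi$ and any policy with budget $e$, the uniform attack blocks exactly $b$ slots, and $\mathsf I(\xi;J^T)\le\log K(T,e,b)$.
\end{lemma}

\begin{IEEEproof}
The sensor is silent in at least $T-e$ slots, so the zeros of $J^T$ are exactly the $T-b$ zeros of $\Pi$. Hence $\mathsf H(J^T)\le\log\binom Tb$. Given $\xi$, the sequence $J^T$ is a function of $\Pi$. It also determines the sensor's decisions, and therefore determines $\Pi$. Thus $\mathsf H(J^T\mid\xi)=\log\binom{T-e}{b-e}$, and \eqref{eq:K} completes the proof.
\end{IEEEproof}

A stronger attack holds back $2k$ blockings and uses them to impersonate a second sensor.

\begin{proposition}[Attack with a reserve]\label{prop:conv}
Let $e\le b<T$, and let $k$ be an integer with $0\le k\le\min\{e,b-e\}$. For every $\gamma$ there is a $\varphi$ such that, for every $\eta$,
\begin{equation}\label{eq:conv}
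\E\|X-\hat X\|^2\ge\frac m2(\det\Sigma)^{1/m}\big[(T+1)\,K(T-2k,\,e-k,\,b-2k)\big]^{-2/m}.
\end{equation}
If $b\ge2e$, the right side can be replaced by $\frac12\trace\Sigma$.
\end{proposition}

\begin{IEEEproof}
Let $\tilde\gamma$ be the policy $\gamma$ silenced after its $(e-k)$-th transmission. Consider the uniform attack with parameters $(T-2k,e-k,b-2k)$, run against $\tilde\gamma$ on the first $T-2k$ slots. Let $W$ be the resulting jamming sequence. It has $b-2k$ ones and $T-b$ zeros. Let $\tau$ be the slot of the $(e-k)$-th transmission in this run, with $\tau=0$ if $k=e$, and $\tau=T-2k$ if fewer transmissions occur. Put $Z=(W,\tau)$. By Lemma~\ref{lem:uniform},
\begin{equation}\label{eq:leak}
\mathsf I(\xi;Z)\le\log K(T-2k,e-k,b-2k)+\log(T+1).
\end{equation}

The policies $\gamma$ and $\tilde\gamma$ agree up to slot $\tau$, so the jammer can play $J^\tau=W^\tau$ against the real sensor. At that point it knows all of $Z$, because $\tilde\gamma$ is silent afterwards. Using fresh randomness, it draws $\xi'=(X',R')$ from the conditional law of $\xi$ given $Z$. It continues in one of two ways.

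\textbf{Case 1} -- If $W^\tau$ contains all $T-b$ zeros, the jammer blocks every remaining slot. It spends exactly $b$.

\textbf{Case 2} -- Otherwise $\tau<T-2k$, so the sensor has transmitted exactly $e-k$ times. The jammer simulates a copy of the sensor, which runs $\gamma$ with data $\xi'$ on the actual feedback. Since $(\xi',Z)$ and $(\xi,Z)$ have the same law, the copy has almost surely also transmitted $e-k$ times by slot $\tau$. From then on, the jammer blocks exactly the slots in which the sensor or the copy transmits. Each has at most $k$ transmissions left, so the jammer spends at most $(b-2k)+2k=b$. (On the exceptional null set, it stops when its budget runs out.)

In both cases, induction on $t$ shows that $J^T$ is a function of $(Z,\xi,\xi')$ that is symmetric in $\xi$ and $\xi'$. Given $Z$, these two variables are independent and identically distributed. Hence $(X,\hat X)$ and $(X',\hat X)$ have the same law, and
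\begin{equation}\label{eq:sym}
\E\|X-\hat X\|^2=\tfrac12\E\big[\|X-\hat X\|^2+\|X'-\hat X\|^2\big]
\ge\tfrac14\E\|X-X'\|^2=\tfrac12\E\big\|X-\E[X\mid Z]\big\|^2 .
\end{equation}
Now \eqref{eq:slb} and \eqref{eq:leak} give \eqref{eq:conv}. If $b\ge2e$, take $k=e$. Then $Z$ is independent of $\xi$, and the right side of \eqref{eq:sym} equals $\frac12\trace\Sigma$.
\end{IEEEproof}

\subsection{The optimal error exponent}

\begin{theorem}[Error exponent of a point-to-point channel]\label{thm:p2p}
Let $n=1$, and fix $m$, $\Sigma$ and $0<p\le\lambda<1$. With $e=\lfloor pT\rfloor$ and $b=\lfloor\lambda T\rfloor$,
\begin{equation}
\lim_{T\to\infty}-\frac1T\log\overline{\cJ}_T=\frac2m\,C(p,\lambda)
\qquad\text{and}\qquad
\lim_{T\to\infty}\frac1T\log N(T,e,b)=C(p,\lambda).
\end{equation}
If $\lambda\ge2p$, then $\overline{\cJ}_T\ge\frac12\trace\Sigma$ for every $T$.
\end{theorem}

\begin{IEEEproof}
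Given $M\ge1$, divide $[-T,T]^m$ into $\lfloor M^{1/m}\rfloor^m$ equal cubes, and let $Q(X)$ be the center nearest to $X$. The Gaussian tail bound gives, uniformly in $M$,
\begin{equation}\label{eq:quant}
\E\|X-Q(X)\|^2\le4mT^2M^{-2/m}+2^{-\Omega(T^2)}.
\end{equation}
If $M\le N(T,e,b)$, the receiver can learn $Q(X)$ whatever the jammer does. By Proposition~\ref{prop:ach}, the exponent is at least $2C/m$.

If $\lambda\ge2p$, then $b\ge2e$, and the last claim of Proposition~\ref{prop:conv} applies. If $\lambda<2p$, let $x$ minimize $g$ and take $k=\min\{\lfloor xT\rfloor,b-e\}$, which is less than $e$ for large $T$. By \eqref{eq:KG} and Lemma~\ref{lem:var},
\begin{equation}
\frac1T\log K(T-2k,e-k,b-2k)\to g(x)=C(p,\lambda),
\end{equation}
so \eqref{eq:conv} shows that the exponent is at most $2C/m$. Finally, if $\limsup\frac1T\log N$ exceeded $C$, then \eqref{eq:quant} would contradict this bound.
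\end{IEEEproof}

\begin{remark}
A single sensor needs no acknowledgments. It can listen to the channel when it is silent, assume that its own packets are blocked, and stop when its budget runs out. If the assumption is ever wrong, the receiver already has the message.
\end{remark}

The attack with a reserve depends on the coordinator's policy, whereas the uniform attack does not. This difference affects the existence of saddle points.

\begin{theorem}[Upper and lower values]\label{thm:saddle}
In the setting of Theorem~\ref{thm:p2p}, write $C=C(p,\lambda)$ and $G=G(p,\lambda)$.
\begin{enumerate}
\item If $\lambda\le p/(1-p)$, then $\underline{\cJ}_T$ also has exponent $2C/m$, and the uniform attack attains it.
\item If $\lambda>p/(1-p)$ and $m>2C/(G-C)$, then $\underline{\cJ}_T/\overline{\cJ}_T\to0$ exponentially, so there is no saddle point for large $T$. For $\lambda\ge2p$ this covers every $m\ge1$.
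\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:uniform} and \eqref{eq:slb} give $\underline{\cJ}_T\ge m(\det\Sigma)^{1/m}K^{-2/m}$, where $K=K(T,e,b)$. Together with \eqref{eq:KG} and Theorem~\ref{thm:p2p}, this proves the first claim.

For the second, note that $G>C$, by Lemma~\ref{lem:var} if $\lambda<2p$, and because $G>G(p,1)=0$ otherwise. Fix $\varphi$. Assign to each value of $Q$ an independent uniformly chosen set of $e$ slots, and let the sensor transmit in the set of $Q(X)$. If no packet arrives, the receiver outputs a value whose set lies within the collisions. Given $X$, its set and $R_0$, the set of collisions is fixed and has at most $b$ elements. The set of any other value lies within it with probability at most $1/K$. Averaging over assignments, we find one with
\begin{equation}
\cJ\le4mT^2\big(M^{-2/m}+M/K\big)+2^{-\Omega(T^2)},
\end{equation}
uniformly in $\varphi$. With $M=\lceil K^{m/(m+2)}\rceil$, this gives $\underline{\cJ}_T\le2^{-2TG/(m+2)+o(T)}$. The assumption on $m$ says that $2G/(m+2)>2C/m$.
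\end{IEEEproof}

\begin{remark}
A secret key shared by the sensor and the receiver amounts to a random choice of $(\gamma,\eta)$, which cannot guarantee less than $\underline{\cJ}_T$. For $\lambda\le p/(1-p)$, a key therefore does not improve the exponent.
\end{remark}

\subsection{Numerical results}

Table~\ref{tab:rates} evaluates the formulas for a sensor with a duty cycle of $10\%$. The parity code is useful even in short frames. With $T=100$, $e=10$ and $b=15$, it has $\sum_{j\le5}\binom{85}{j}>2^{25}$ words. It thus delivers $25$ bits with certainty, although the jammer can destroy every packet and fake five more collisions.

\begin{table}[h]
\caption{Signaling rates in bits per slot for $p=0.1$}\label{tab:rates}
\centering
\begin{tabular}{cccccc}
\hline
$\lambda$ & $0.10$ & $0.11$ & $0.15$ & $0.18$ & $0.20$\\
\hline\hline
$C(p,\lambda)$ & $0.469$ & $0.421$ & $0.274$ & $0.136$ & $0$\\
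$G(p,\lambda)$ & $0.469$ & $0.421$ & $0.331$ & $0.291$ & $0.269$\\
\hline
\end{tabular}
\end{table}

\section{Large-scale networks}

The signaling channel carries at most one bit per slot, so one might expect $n$ sensors to have to divide its rate. They do not have to. When $b<2e$, the jammer cannot block two sensors to the end, and the network can force it to choose a single victim at almost no cost.

\subsection{Reduction to a single sensor}

\begin{lemma}[Elimination]\label{lem:elim}
Let $r=\lfloor n/\kappa\rfloor+\lceil\log n\rceil$, and assume that $r<\min\{T-b,\,2e-b\}$. There is a deterministic policy that, against every jamming sequence with at most $b$ ones, delivers a packet from all sensors but one. The remaining time $T'$, the remaining budget $e'$ of the last sensor, and the remaining budget $b'\in[0,b]$ of the jammer are then known to all, and
\begin{equation}\label{eq:resid}
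T'-b'\ge T-b-r,\qquad 2e'-b'\ge2e-b-r .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $S$ be the set of sensors whose packets have not been delivered. While $|S|\ge2$, choose by a fixed rule two disjoint groups in $S$, each of size $\min\{\kappa,\lfloor|S|/2\rfloor\}$. The groups transmit in alternate slots until one succeeds. Call this a \textit{duel}. At most $\lfloor n/\kappa\rfloor$ duels take place while $|S|\ge2\kappa$. Each later duel replaces $|S|$ by $\lceil|S|/2\rceil$. Hence there are at most $r$ duels.

Let $e_i'$ be the remaining budget of sensor $i$. We show by induction that after $d$ duels,
\begin{equation}
T'-b'=T-b-d,\qquad 2e_i'-b'\ge2e-b-d\quad\text{for all } i\in S .
\end{equation}
Both right sides are at least $1$. The next duel has $j\le b'$ collisions and lasts $j+1\le T'$ slots. Each participant transmits at most $\lceil(b'+1)/2\rceil\le e_i'$ times, so the duel is feasible. It lowers $T'-b'$ by $1$. The unsuccessful group does not transmit in the last slot, so it transmits at most $(j+1)/2$ times, while $b'$ falls by $j$. Thus $2e_i'-b'$ falls by at most $1$ for every sensor that stays in $S$.
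\end{IEEEproof}

The jammer can make the duels long. Doing so, however, barely reduces $T-b$ and $2e-b$, which are the two parameters of the parity code. Conversely, the jammer can treat any one sensor as if it were alone.

\begin{lemma}[Targeted attacks]\label{lem:target}
For every $n$ and $\kappa$, the conclusions of Proposition~\ref{prop:conv} hold for $\E\|X_1-\hat X_1\|^2$.
\end{lemma}

\begin{IEEEproof}
Let $\Xi=(\xi_2,\dots,\xi_n)$, and suppose that every packet of sensor $1$ is blocked. If $J_t=1$, then $Y_t=\mathfrak C$. If $J_t=0$, then sensor $1$ is silent. By induction, $Y^t$ and $F^t$ are functions of $(\Xi,J^t)$. For each fixed value of $\Xi$, sensor $1$ and its estimator thus form a point-to-point system, and $\xi_1$ keeps its law. Proposition~\ref{prop:conv} gives an attack on that system.

We check that this attack can be carried out without knowing $\Xi$. Its first stage uses only $\Pi$ and the decisions $U_{1,t}$. Its second stage draws $\xi_1'$ from the law of $\xi_1$ given $(Z,\Xi)$. Given $(\xi_1,\Xi)$, the probability of the observed value of $Z=(W,\tau)$ is determined by the decisions $\gamma_{1,t}(\xi_1,F^{t-1})$, $t\le\tau$, where $F^\tau$ is the feedback generated by $\Xi$ and $W^\tau$. By Bayes' rule, the required law depends on $\Xi$ only through $F^\tau$, which the jammer knows. Running the copy also requires only the feedback. Averaging the bound over $\Xi$ completes the proof.
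\end{IEEEproof}

\subsection{The error exponent of a shared network}

\begin{theorem}[Error exponent of a shared network]\label{thm:network}
Fix $m$, $\Sigma$ and $0<p\le\lambda<1$, and let $e=\lfloor pT\rfloor$ and $b=\lfloor\lambda T\rfloor$. Let $n$ and $\kappa$ depend on $T$, with $n/\kappa+\log n=o(T)$. Against a jammer that sees which sensors transmit,
\begin{equation}
\lim_{T\to\infty}-\frac1T\log\overline{\cJ}_T=\frac2m\,C(p,\lambda).
\end{equation}
\end{theorem}

\begin{IEEEproof}
We have $\cJ\ge\frac1n\E\|X_1-\hat X_1\|^2$ and $\log n=o(T)$. Lemma~\ref{lem:target}, with $k$ chosen as in Theorem~\ref{thm:p2p}, shows that the exponent is at most $2C/m$. Since $\overline{\cJ}_T\le\trace\Sigma$, this settles the case $\lambda\ge2p$.

Let $\lambda<2p$. Since $r=o(T)$, Lemma~\ref{lem:elim} applies for large $T$, and all observations but one are received exactly. By \eqref{eq:resid} and the monotonicity of $N$, the last sensor can convey any one of $M$ messages whenever
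\begin{equation}
M\le M_T\eqdef\min_{0\le b'\le b}N\Big(T-b-r+b',\ \Big\lceil\frac{2e-b-r+b'}2\Big\rceil,\ b'\Big).
\end{equation}
In view of \eqref{eq:quant}, it suffices to show that $\liminf\frac1T\log M_T\ge C(p,\lambda)$.

Take a subsequence that attains this lower limit and along which the minimizing $b'$ satisfies $b'/T\to\lambda-2x$ for some $x\in[0,\lambda/2]$. The three arguments of $N$, divided by $T$, tend to $(1-2x,\ p-x,\ \lambda-2x)$. If $x>\lambda-p$, the first two eventually exceed the third, and $M_T=\infty$. Otherwise, Proposition~\ref{prop:ach} and Lemma~\ref{lem:var}, applied to the rescaled parameters, bound the lower limit from below by
\begin{equation}
(1-2x)\,C\Big(\frac{p-x}{1-2x},\frac{\lambda-2x}{1-2x}\Big)=\min_{x\le x'\le\lambda-p}g(x')\ge C(p,\lambda).
\end{equation}
\end{IEEEproof}

\subsection{Tracking unstable processes}

We now let time run indefinitely. The frame length $T$ is fixed, and the budgets $e$ and $b$ apply to each frame, with no carry-over. In slot $t$, sensor $i$ observes $X_i(t)$, where
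\begin{equation}
X_i(t+1)=A_iX_i(t)+V_i(t).
\end{equation}
The initial states and noise vectors are mutually independent Gaussian vectors with positive definite covariances, and the law of $V_i(t)$ does not depend on $t$. The sensors use their observations causally, and $\hat X_i(t)$ is a function of $Y^t$. We call the network \textit{trackable} if some $(\gamma,\eta)$ satisfies
\begin{equation}
\sup_\varphi\,\sup_t\,\max_i\ \E\|X_i(t)-\hat X_i(t)\|^2<\infty .
\end{equation}
Define the instability rate
\begin{equation}
\Lambda\eqdef\max_i\sum_{\nu}\log\max\{1,|\nu|\},
\end{equation}
where $\nu$ runs over the eigenvalues of $A_i$, counted with multiplicity.

\begin{theorem}[Data-rate theorem under reactive jamming]\label{thm:tracking}
Let $1\le e\le b<T$ and $\Lambda>0$, and let the jammer see which sensors transmit. For every finite $n$ and every $\kappa$, the network is trackable if and only if
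\begin{equation}
b<2e\qquad\text{and}\qquad 2^{T\Lambda}<\binom Te\Big/\binom be .
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:tracking}.
\end{IEEEproof}

For example, let $T=10$, $e=2$ and $b=3$. Any finite number of scalar processes with $|A_i|<15^{1/10}\approx1.31$ can be tracked. With $b=4$, no unstable process can be tracked. The condition does not depend on $n$, although the error bound of our scheme does.

\begin{remark}
The middle branch of \eqref{eq:C} does not appear in Theorem~\ref{thm:tracking}. An ambiguity created at the end of one frame can be resolved in a later frame, so a reserve helps the jammer only when there is a deadline.
\end{remark}

\section{Concluding remarks and future work}

We have determined what the signaling channel of \cite{ZV} guarantees when it is used over many slots with feedback and hard energy budgets. A jammer that matches a sensor's energy can destroy all of its packets, but it needs twice that energy to keep the estimation error from vanishing. Below this threshold, the error exponent and the tolerable instability have closed forms. Under the assumptions of Theorems~\ref{thm:network} and~\ref{thm:tracking}, neither deteriorates when the channel is shared.

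Several questions are not answered here. If the jammer sees only the number of transmitters, the sensors can provide cover for one another. Our policies remain valid in that case, but they need not be optimal. If a packet holds only a few bits, the jammer may save energy by letting some packets pass, and the analysis changes. We have not found the exponent of the lower value for $\lambda>p/(1-p)$. Finally, it would be useful to know the value of the multi-slot game when energy is priced, as in \cite{ZV}, instead of budgeted.

\appendices

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

\begin{IEEEproof}
Put $z=1-\lambda$, $\delta=2p-\lambda$, $v=\lambda-2x$ and $s=\lambda-p-x=(v-\delta)/2$. Expanding \eqref{eq:G} gives
\begin{equation}
g(x)=\psi(v)-\psi(s),\qquad \psi(u)\eqdef(z+u)\log(z+u)-u\log u .
\end{equation}
For $x<\lambda-p$ we have $g'(x)=\log(1+z/s)-2\log(1+z/v)$. This has the sign of
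\begin{equation}
(z+s)v^2-s(z+v)^2=\frac z2\big[z\delta-v(z-2\delta)\big].
\end{equation}
The bracket is affine in $x$. It equals $2\big(p-\lambda(1-p)\big)$ at $x=0$, and $2\delta^2>0$ at $x=\lambda-p$.

If $\lambda\le p/(1-p)$, then $g$ is nondecreasing, and its minimum is $g(0)=G(p,\lambda)$. Otherwise $g$ first decreases strictly and then increases, so its minimum is less than $G(p,\lambda)$. The minimum is attained at $v=z\delta/(z-2\delta)$. Let $\theta=\delta/z$ and $\rho=(1-\theta)/\theta$. At the minimizer, $1+z/v=\rho$ and $1+z/s=\rho^2$, so $(z+v)/(z+s)=(\rho+1)/\rho$. Therefore
\begin{equation}
g=z\log\frac{z+v}{z+s}+(v-2s)\log\rho=z\log\frac1{1-\theta}+\delta\log\frac{1-\theta}{\theta}=z\,h(\theta),
\end{equation}
which is the middle branch of \eqref{eq:C}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:tracking}}\label{app:tracking}

We use two known results. The first is the achievability part of the data-rate theorem of Nair and Evans \cite[Thm.~2.1 and its proof]{NE}. Consider a fully observed plant $x(t+1)=Ax(t)+u(t)+V(t)$, with Gaussian initial state and noise as above. For every $R>\sum_\nu\log\max\{1,|\nu|\}$, there is a causal coder and controller, linked by a noiseless channel with periodic alphabet sizes and an average rate of at most $R$ bits per slot, for which $\sup_t\E\|x(t)\|^2<\infty$.

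The second is the conditional entropy power inequality \cite[Sec.~2.2]{EK}. If $S,V\in\mathbb R^d$ have finite entropies given $Z$, and $V$ is independent of $(S,Z)$, then
\begin{equation}\label{eq:epi}
2^{2\mathsf h(S+V\mid Z)/d}\ge2^{2\mathsf h(S\mid Z)/d}+2^{2\mathsf h(V)/d}.
\end{equation}

\begin{IEEEproof}
Write $K=K(T,e,b)$, and note that $K>1$.

\textbf{Sufficiency} -- Let each sensor hold one of $\lfloor K^L\rfloor$ messages. In each of the first $n-1$ frames, two sensors whose messages have not been delivered transmit in alternate slots until one succeeds. This takes at most $b+1\le T$ slots and at most $\lceil(b+1)/2\rceil\le e$ transmissions per sensor.

The remaining sensor then applies Lemma~\ref{lem:partition} with $(\ell,w)=(T,e)$ in each of $L$ frames. Unless a packet arrives, each frame replaces the list size $M$ by at most $M/K+\binom be$. After $L$ frames the size is at most
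\begin{equation}
M_0=1+\binom be\frac{K}{K-1}.
\end{equation}
By Proposition~\ref{prop:parity}, $N(T,e,b)\ge2$, so $\lceil\log M_0\rceil$ further frames identify the message.

Thus all $n$ messages are delivered with certainty in $L+L_0$ frames, where $L_0$ does not depend on $L$. Since $\log K>T\Lambda$, a large fixed $L$ gives every sensor an error-free link of some rate $R_1>\Lambda$.

Fix $R\in(\Lambda,R_1)$. Sensor $i$ simulates the controlled plant of \cite{NE} at rate $R$, with the initial state and noise of $X_i$. The simulated state is $x(t)=X_i(t)-\tilde X_i(t)$, where
\begin{equation}
\tilde X_i(t)=-\sum_{s<t}A_i^{t-1-s}u(s)
\end{equation}
is a function of the coder's past symbols. Since the alphabet sizes are periodic and $R<R_1$, these symbols reach the receiver with a delay bounded by a constant $D$. The estimate $\hat X_i(t)=A_i^D\tilde X_i(t-D)$ has error $A_i^Dx(t-D)$ plus $D$ noise terms. Its second moment is bounded and does not depend on $\varphi$.

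\textbf{Necessity} -- Let sensor $1$ attain $\Lambda$. Let $\xi_i$ now denote the whole trajectory of $X_i$ together with $R_i$, and let $\Xi=(\xi_2,\dots,\xi_n)$. Both attacks below block every packet of sensor $1$. As in Lemma~\ref{lem:target}, $Y^t$ and $F^t$ are then functions of $(\Xi,J^t)$.

Suppose that $b\ge2e$. The jammer runs a copy of sensor $1$, with an independent copy of $\xi_1$, on the actual feedback. It blocks whenever the sensor or the copy transmits, which costs at most $2e$ per frame. The outputs are symmetric in the two, so the argument of \eqref{eq:sym} gives
\begin{equation}
\E\|X_1(t)-\hat X_1(t)\|^2\ge\tfrac12\trace\operatorname{Cov}X_1(t)\to\infty .
\end{equation}

Suppose instead that $T\Lambda\ge\log K$. The jammer applies an independent uniform attack to sensor $1$ in every frame. Let $c_t=\mathsf I(\xi_1;J_t\mid J^{t-1},\Xi)\le1$. Apply Lemma~\ref{lem:uniform} conditionally on $\Xi$ and on the jamming sequence of the earlier frames. By the chain rule, the sum of $c_t$ over any frame is at most $\log K$.

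Let $S(t)\in\mathbb R^d$ be the coordinates of the spectral projection of $X_1(t)$ onto the eigenvalues of modulus greater than $1$. Then $S(t+1)=A_uS(t)+V_u(t)$, where $\log|\det A_u|=\Lambda$ and $V_u(t)$ is a nondegenerate Gaussian vector. By causality, $V_u(t)$ is independent of $(S(t),J^t,\Xi)$. Put
\begin{equation}
E_t=2^{2\mathsf h(S(t)\mid J^t,\Xi)/d},\qquad \sigma=2^{2\mathsf h(V_u(t))/d}>0 .
\end{equation}
Since $S(t+1)$ is a function of $\xi_1$, conditioning on $J_{t+1}$ lowers its entropy by at most $c_{t+1}$. With \eqref{eq:epi}, this gives
\begin{equation}
E_{t+1}\ge2^{-2c_{t+1}/d}\big(2^{2\Lambda/d}E_t+\sigma\big).
\end{equation}
Iterating over one frame and keeping only the last noise term, we obtain for $k\ge1$
\begin{equation}
E_{(k+1)T}\ge2^{2(T\Lambda-\log K)/d}E_{kT}+\sigma/4\ge E_{kT}+\sigma/4 .
\end{equation}
Hence $E_{kT}\to\infty$. As in \eqref{eq:slb}, the mean squared error of any estimate of $X_1(t)$ based on $(J^t,\Xi)$ is at least a fixed positive multiple of $E_t$. The network is therefore not trackable.
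\end{IEEEproof}

\end{document}
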